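# Every VC Class is Robustly Learnable from Attacks Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarially robust learning when the perturbation set is unknown and can be reached only by calling an attacker. Even with a perfect attack oracle, this is known to require finite Littlestone dimension, which rules out thresholds on the line. We show that this barrier disappears for *every* VC class under either of two relaxations.

First, if the predictor may abstain, but only rarely on natural examples, then a class of VC dimension $d$ can be learned against any stationary white-box attacker, perfect or not. This takes $\tilde O(d/\varepsilon)$ labels, $\tilde O(d^2/\varepsilon)$ attacker calls, a distribution-free amount of unlabeled data, and a standard non-robust ERM oracle. Second, abstention can be replaced by one call to a perfect attack oracle at test time, provided we compete with robustness at twice the radius.

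We show that the test-time call, the factor two, and stationarity of the attacker are each necessary.

## 1 Introduction

Defenses against adversarial examples are commonly built by running an attack, repairing the predictor, and running the attack again. For perturbations such as "changes that a person would not notice", the attack may be the only description of the perturbation set $\mathcal U$ that we have.

When $\mathcal U$ is known, every class $\mathcal H$ of finite VC dimension is robustly learnable (Montasser, Hanneke, and Srebro, 2019), even at the rates of ordinary learning (Montasser, 2026a; Hanneke and Shaeiri, 2026). When $\mathcal U$ is available only through a perfect attack oracle, $\mathcal H$ is robustly learnable if and only if its Littlestone dimension $\mathrm{lit}(\mathcal H)$ is finite (Montasser, Hanneke, and Srebro, 2021; Montasser, 2023, Chapter 7). This excludes halfspaces and neural networks over the reals. The recent bound of Montasser (2026a) on the number of oracle calls still carries a factor of $\mathrm{lit}(\mathcal H)$.

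The thesis of Montasser (2023, Section 7.6) asks whether some reasonable form of access, short of knowing $\mathcal U$, reaches past online learnable classes. We ask whether one can reach all the way:

*Can every PAC learnable class be learned robustly when all we can do with the perturbation set is call an attacker?*

We answer yes, using relaxations that the thesis studies for other purposes. These are abstention (Chapter 10), use of $\mathcal U$ at test time (Chapter 4), and the doubled perturbation set $\mathcal U^{-1}(\mathcal U)$ (Chapters 5 and 9).

### 1.1 Main Results

An attacker is *stationary* if it keeps no state between calls, as in Sections 7.3 and 7.5 of the thesis. It may otherwise be arbitrary, and it sees the predictor in full. Write $d$ and $d^*$ for the VC and dual VC dimensions of $\mathcal H$, and $\mathsf{OPT}_{\mathcal U}$ for the best robust risk in $\mathcal H$.

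**Theorem 3.1 (informal).** *Against any stationary attacker, $\tilde O(d/\varepsilon)$ labeled examples, $\tilde O(d^2/\varepsilon)$ attacker calls and $\tilde O(d^3d^*/\varepsilon)$ unlabeled examples suffice to learn a selective classifier with two properties. The attacker fools it with probability at most $O(\mathsf{OPT}_{\mathcal U})+\varepsilon$. It errs or abstains on a natural example with probability at most $O(\mathsf{OPT}_{\mathcal U})+\varepsilon$. The learner accesses $\mathcal H$ only through ERM.*

No bound depends on $\mathrm{lit}(\mathcal H)$, on $\mathcal U$, or on the size of the domain. The attacker may even replace an example by *any* point with the same true label.

The classifier is free to abstain on attacked inputs. Our next result removes abstention altogether. We describe it here for balls in an unknown metric.

**Theorem 4.1 (informal).** *With perfect attack oracles and the same resources, we can learn a classifier that never abstains and makes one oracle call per prediction. Its robust risk at radius $\gamma$ is at most $\varepsilon$ plus a constant times the best robust risk in $\mathcal H$ at radius $2\gamma$.*

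Together with our lower bounds, this gives the following picture for realizable learning from perfect attack oracles.

| May abstain | Oracle at test time | Benchmark | Learnable classes | Source |
|---|---|---|---|---|
| no | no | $\mathcal U$ | finite $\mathrm{lit}(\mathcal H)$ | prior work |
| no | no | $\mathcal U^{-1}(\mathcal U)$ | finite $\mathrm{lit}(\mathcal H)$ | Theorem 4.2(a) |
| no | yes | $\mathcal U$ | not even halfplanes | Theorem 4.2(b) |
| no | one call | $\mathcal U^{-1}(\mathcal U)$ | **finite VC dimension** | Theorem 4.1 |
| yes | no | $\mathcal U$ | **finite VC dimension** | Theorem 3.1 |

Section 5 shows that two familiar approaches cannot give Theorem 3.1. Learners that work only with ensembles of hypotheses, such as majority votes, fail at VC dimension one. Mistake-bound arguments, which would also cover attackers with memory, fail at VC dimension three.

### 1.2 Related Work

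**Abstention.** Goldwasser, Kalai, Kalai, and Montasser (2020) handle arbitrary test examples by abstaining, but their learner must see the test batch first. Our classifier is fixed before the attack. Lechner, Pathak, and Urner (2023) use attack oracles and abstention when $\mathcal U$ belongs to a known family. We assume no such family.

Goel, Hanneke, Moran, and Shetty (2023) showed that abstention replaces Littlestone dimension by VC dimension in sequential prediction with injected examples, when the natural distribution is *known*. This is the closest earlier result. For unknown distributions, Yu and Blanchard (2026) treat oblivious adversaries, and adaptive ones under an additional condition on the class. See also Edelman and Goel (2026), Blanchard, Edelman, Goel, Narayanan, and Yu (2026), and Montasser (2026b). Our difficulty is that three things hold at once: the distribution is unknown, the VC class is arbitrary, and the attacker sees all the data stored in the predictor.

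**Techniques.** Perturbing an ERM objective with random examples comes from oracle-efficient online learning (Rakhlin, Shamir, and Sridharan, 2012; Haghtalab, Han, Shetty, and Yang, 2022). Our objective resembles that of the Rejectron algorithm of Goldwasser et al. Uniform convergence over the dual class is used to sparsify votes by Moran and Yehudayoff (2016) and Montasser (2026a). The passage from detection to classification at half the radius is due to Tramèr (2022). The main new step is Lemma 3.4.

## 2 Preliminaries

Let $\mathcal Y=\{\pm1\}$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We take $d,d^*\ge1$, and recall that $d^*<2^{d+1}$ (Assouad, 1983) and $d^*\le\log_2|\mathcal X|$. Let $\mathcal D$ be a distribution over $\mathcal X\times\mathcal Y$ with marginal $\mu$. We make the usual measurability assumptions, including measurable choice of near-maximizers. They hold when $\mathcal X$ is countable. The notation $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$ and $1/\delta$.

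**Perturbations.** A perturbation set is a map $\mathcal U:\mathcal X\to2^{\mathcal X}$ with $x\in\mathcal U(x)$. Let
$$\mathrm R_{\mathcal U}(h)=\Pr_{(x,y)\sim\mathcal D}[\exists z\in\mathcal U(x):h(z)=-y],\qquad \mathsf{OPT}_{\mathcal U}=\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h).$$
We write $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$ and $\mathcal U^{-1}(\mathcal U)(x)=\bigcup_{z\in\mathcal U(x)}\mathcal U^{-1}(z)$.

A *selective classifier* is a map $g:\mathcal X\to\mathcal Y\cup\{\perp\}$. Its robust risk is given by the same formula. Its *natural loss* $\mathrm{nat}(g)=\Pr[g(x)\ne y]$ counts both errors and abstentions.

**Definition 2.1 (Stationary Attacker).** A stationary attacker for $\mathcal U$ is a possibly randomized map $\mathbb A$ that takes a selective classifier $g$ and an example $(x,y)$ and returns a point of $\mathcal U(x)$. Different calls use independent coins. Its success rate is
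$$\mathrm{err}_{\mathbb A}(g)=\Pr\big[g(\mathbb A(g,x,y))=-y\big].$$
The attacker may be computationally unbounded, may depend on $\mathcal D$ and on the learning algorithm, and may read the entire description of $g$.

A *perfect attack oracle* for $\mathcal U$ is a fixed function that takes a binary predictor and $(x,y)$, and returns a point of $\mathcal U(x)$ labeled $-y$ or reports that none exists. To apply it to a selective $g$, replace $\perp$ by $y$, and return $x$ if nothing is found. This is a stationary attacker with $\mathrm{err}_{\mathbb A}(g)=\mathrm R_{\mathcal U}(g)$.

An *ERM oracle* returns a hypothesis in $\mathcal H$ with the fewest errors on any given labeled multiset. We use two classical facts (Vapnik and Chervonenkis, 1971, 1974).

**Fact 2.2.** There is a universal constant $C_1$ such that, for any class of $\{0,1\}$-valued functions of VC dimension at most $v\ge1$ and any i.i.d. sample of size at least $C_1v$, the expected supremum of the difference between empirical and true means is at most $1/40$.

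**Fact 2.3.** With probability $1-\delta$, ERM on $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples returns $f$ with $\mathrm{nat}(f)\le2\inf_{h\in\mathcal H}\mathrm{nat}(h)+\varepsilon$.

## 3 Finite VC Dimension Suffices Against Stationary Attackers

**Theorem 3.1.** *There are a universal constant $C$ and a learner with the following guarantee. For any $\mathcal H$ of finite VC dimension, any $\mathcal U$ and $\mathcal D$, any stationary attacker $\mathbb A$ for $\mathcal U$, and any $\varepsilon,\delta\in(0,1/2)$, with probability at least $1-\delta$ it outputs a deterministic selective classifier $\hat g$ with*
$$\mathrm{nat}(\hat g)+\mathrm{err}_{\mathbb A}(\hat g)\le C\cdot\mathsf{OPT}_{\mathcal U}+\varepsilon .$$
*It uses:*

1. *$O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ labeled examples,*
2. *$\tilde O(d^2/\varepsilon)$ calls to $\mathbb A$,*
3. *$\tilde O(d^3d^*/\varepsilon)$ unlabeled examples,*
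4. *$\tilde O(d^2d^*/\varepsilon)$ ERM calls in training and $O(d^*)$ per prediction, each on $\tilde O(d^2/\varepsilon)$ points.*

Finite VC dimension is also necessary, since for $\mathcal U(x)=\{x\}$ such a learner is a PAC learner.

**High-level strategy.** We train an ordinary classifier $f$ once, and afterwards only decide where to trust it. A successful attack is a point where $f$ disagrees with a robust hypothesis $h^*$. We collect such points and measure how well $\mathcal H$ explains them by a randomly perturbed ERM value. We abstain on $z$ if adding $z$ would raise this value noticeably. An attack that gets through should then add much to the score of $h^*$ and little to the maximum score, which cannot go on for long.

The obstacle is that the predictor stores only finitely many random perturbations. The attacker can choose a $z$ that looks harmless on exactly those. The increase caused by $z$ involves a maximum over $\mathcal H$, so its average need not converge uniformly in $z$. We get around this by attacking several independent copies of the predictor before each update. Stationarity makes the resulting attacks i.i.d., and this lets us choose the maximizing hypothesis independently of any one attack.

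### 3.1 The Algorithm

Fix a classifier $f:\mathcal X\to\mathcal Y$ and let $e_h(x)=\mathbb 1[h(x)\ne f(x)]$. A failed attack is recorded as a symbol $*$, with $e_h(*)=0$. For a finitely supported weight function $w$, write $w(h)=\sum_zw(z)e_h(z)$. Let $\mathbf 1_z$ be the unit weight at $z$.

Given an accuracy $\theta\in(0,1/2]$, set
$$Q=\lceil C_1d\rceil,\quad J=\lceil C_1d^*\rceil,\quad \kappa=\lceil C_2d\ln(1/\theta)\rceil,\quad T=80\kappa,\quad N=\lceil16400\,\kappa/\theta\rceil .$$
The universal constant $C_2$ is chosen large enough that $\kappa\ge3d\ln(2eN/d)$.

A *probe* $\omega$ consists of independent points $x_1,\dots,x_N,x_1',\dots,x_N'\sim\mu$ and an independent uniform $k\in\{0,\dots,N-1\}$. Define
$$L_\omega(h)=\sum_{i\le k}e_h(x_i)-2\sum_{i\le N}e_h(x_i'),\qquad V(w,\omega)=\max_{h\in\mathcal H}\{w(h)+L_\omega(h)\},$$
$$\Delta(z;w,\omega)=V(w+\mathbf 1_z,\omega)-V(w,\omega)\in[0,1].$$
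Weights $w$ and probes $\omega_1,\dots,\omega_J$ define the *candidate*
$$g(z)=\begin{cases}f(z)&\text{if }\frac1J\sum_{j\le J}\Delta(z;w,\omega_j)\le\frac1{40},\\ \perp&\text{otherwise.}\end{cases}\tag{1}$$

A *trial* against $g$ draws a fresh $x\sim\mu$ and computes $z=\mathbb A(g,x,f(x))$. It *succeeds* if $g(z)=-f(x)$. Trials need no labels.

> **Algorithm 1**
>
> **Input:** classifier $f$, accuracy $\theta$, unlabeled examples, attacker $\mathbb A$, ERM oracle.
>
> Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. For each $q\le Q$, form a candidate $g_{t,q}$ from $w_t$ and $J$ fresh probes.
> 2. Run $\lceil2/\theta\rceil$ trials against each $g_{t,q}$. Let $z_{t,q}$ be the point returned in the first successful trial, or $*$ if none succeeds.
> 3. Set $w_{t+1}=w_t+\frac1Q\sum_{q\le Q}\mathbf 1_{z_{t,q}}$.
>
> **Output:** $g_{t,q}$ for a uniformly random pair $(t,q)$.

Each value of $V$ takes one ERM call. After multiplication by $Q$, the objective is an integer combination of terms $e_h(x)$. Represent a coefficient $a>0$ by $a$ copies of $(x,-f(x))$, and a coefficient $-a$ by $a$ copies of $(x,f(x))$. On this multiset of $O(QN)$ points, the number of errors of $h$ is a constant minus $Q$ times the objective.

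### 3.2 Analysis

Fix $h^*\in\mathcal H$. Call $x$ *regular* if $h^*(z)=f(x)$ for all $z\in\mathcal U(x)$, and let $\rho$ be the $\mu$-probability of not being regular. Note that $e_{h^*}(x)=0$ for regular $x$.

Let $p(g)$ be the probability that a trial against $g$ succeeds, and let $r(g)=\mu\{x:g(x)=\perp\}$. In the four lemmas below we assume $\rho\le\theta/40000$, which gives
$$2N\rho\le\kappa.\tag{2}$$

We begin with a standard offset bound (cf. Liang, Rakhlin, and Sridharan, 2015).

**Lemma 3.2.** $\ \mathbb E\max_{h\in\mathcal H}\sum_{i\le N}\big(e_h(x_i)-2e_h(x_i')\big)\le\kappa$.

*Proof.* Swapping $x_i$ with $x_i'$, independently for each $i$ with probability $1/2$, preserves the distribution. Condition on the points before the swaps. By Sauer's lemma, the functions $e_h$ have at most $(2eN/d)^d$ patterns on them.

For a fixed pattern the summands are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $\frac12(\frac32+\frac49)<1$, their sum $S$ satisfies $\mathbb E(3/2)^S\le1$. By Jensen's inequality, the expected maximum is at most $d\log_{3/2}(2eN/d)\le\kappa$. ∎

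**Lemma 3.3 (Few Abstentions).** *For any fixed $w$ of total weight at most $T$, a candidate $g$ with fresh probes has $\mathbb E\,r(g)\le\theta/5$.*

*Proof.* For $0\le k\le N$, let $V_k$ be the value $V(w,\omega)$ when the first sum in $L_\omega$ has $k$ terms. Given $k$, and for an independent $x\sim\mu$, the variable $\Delta(x;w,\omega)$ is distributed as $V_{k+1}-V_k$. Averaging over $k$ gives
$$\mathbb E\,\Delta(x;w,\omega)=\frac{\mathbb E[V_N-V_0]}{N}.$$
Lemma 3.2 gives $\mathbb EV_N\le T+\kappa$. Substituting $h^*$ and using (2) gives $\mathbb EV_0\ge-2N\rho\ge-\kappa$. By Markov's inequality applied to the average in (1), $\mathbb E\,r(g)\le40\cdot82\kappa/N\le\theta/5$. ∎

The next lemma is the heart of the proof. Define the potential $\Phi(w)=\mathbb E_\omega V(w,\omega)$.

**Lemma 3.4 (Slow Growth).** *For every $t$, $\ \mathbb E[\Phi(w_{t+1})\mid w_t]\le\Phi(w_t)+3/40$.*

*Proof.* Condition on $w_t=w$. Consider the following experiment: draw probes $\omega_1,\dots,\omega_J$, form the candidate, run the trials, and record the outcome $z\in\mathcal X\cup\{*\}$. Let $\nu(h)=\mathbb E\,e_h(z)$, where the expectation is over the whole experiment, including the probes.

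*Step 1: uniform convergence over $\mathcal H$.* Since $\mathbb A$ is stationary, $z_{t,1},\dots,z_{t,Q}$ are i.i.d. copies of $z$. The class $\{e_h\}$ has VC dimension at most $d$. Fact 2.2 therefore gives
$$\mathbb E\sup_h\big(w_{t+1}(h)-w(h)-\nu(h)\big)\le1/40 .$$
Fix $\xi>0$. For each possible probe $\omega$, choose $h_\omega\in\mathcal H$ that maximizes $w(h)+L_\omega(h)+\nu(h)$ to within $\xi$. Define its slack by
$$s_\omega=V(w,\omega)-w(h_\omega)-L_\omega(h_\omega)\ge0 .$$
Then $\sup_h\{w(h)+L_\omega(h)+\nu(h)\}\le V(w,\omega)+\nu(h_\omega)-s_\omega+\xi$. Hence
$$\mathbb E\,\Phi(w_{t+1})-\Phi(w)\le\mathbb E_\omega[\nu(h_\omega)-s_\omega]+1/40+\xi.\tag{3}$$

*Step 2: what a successful attack certifies.* Substituting $h_\omega$ into $V(w+\mathbf 1_x,\omega)$ shows that $\Delta(x;w,\omega)\ge e_{h_\omega}(x)-s_\omega$ for all $x$ and $\omega$. If $z\ne*$, the candidate did not abstain on $z$. So by (1),
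$$\frac1J\sum_{j\le J}\big(e_{h_{\omega_j}}(z)-s_{\omega_j}\big)\le1/40.\tag{4}$$
This also holds when $z=*$, because the slacks are nonnegative.

*Step 3: uniform convergence over the dual class.* The map $\omega\mapsto h_\omega$ depends on the law of $z$, but not on the outcome of the experiment. Thus $h_{\omega_1},\dots,h_{\omega_J}$ are i.i.d. elements of $\mathcal H$.

For each $x$, the function $h\mapsto e_h(x)$ is either $h\mapsto\mathbb 1[h(x)=+1]$ or its complement, and these two have the same absolute deviation. Let $\bar e(x)=\mathbb E_\omega e_{h_\omega}(x)$. Fact 2.2 for the dual class gives
$$\mathbb E\sup_{x}\Big|\bar e(x)-\frac1J\sum_{j\le J}e_{h_{\omega_j}}(x)\Big|\le1/40 .$$
The supremum covers the point $z$, however it was chosen from the probes. By Fubini's theorem and (4),
$$\mathbb E_\omega\nu(h_\omega)=\mathbb E\,\bar e(z)\le\frac1{40}+\mathbb E\,\frac1J\sum_{j\le J}e_{h_{\omega_j}}(z)\le\frac2{40}+\mathbb E_\omega s_\omega .$$
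Substitute this into (3) and let $\xi\to0$. ∎

**Lemma 3.5.** *With probability at least $3/5$, the output $g$ of Algorithm 1 has $p(g)\le\theta$ and $r(g)\le\theta$.*

*Proof.* Lemma 3.2 gives $\Phi(0)\le\kappa$, and (2) gives $\Phi(w)\ge w(h^*)-\kappa$ for every $w$. Summing Lemma 3.4 over the rounds,
$$\mathbb E\,w_{T+1}(h^*)\le2\kappa+3T/40=T/10 .$$
Equivalently, $\mathbb E\,e_{h^*}(z_{t,q})\le1/10$ for a uniformly random pair $(t,q)$.

Condition on a candidate $g_{t,q}$ with $p(g_{t,q})>\theta$. Some trial succeeds with probability at least $1-e^{-2}$. The first successful trial is distributed as a trial conditioned on success, so its example $x$ is regular with probability at least $1-\rho/\theta\ge0.9$. In that case the returned point $z$ has $f(z)=-f(x)$ and $h^*(z)=f(x)$, so $e_{h^*}(z)=1$.

The conditional mean of $e_{h^*}(z_{t,q})$ thus exceeds $1/2$, and hence $\Pr[p(g)>\theta]\le1/5$. Lemma 3.3 and Markov's inequality give $\Pr[r(g)>\theta]\le1/5$. ∎

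It remains to choose $f$ and $\theta$, and to raise the confidence.

*Proof of Theorem 3.1.* Choose $h^*$ with $\mathrm R_{\mathcal U}(h^*)\le\mathsf{OPT}_{\mathcal U}+\varepsilon$, and obtain $f$ by ERM on the labeled examples. By Fact 2.3, with probability $1-\delta/3$ we have $\mathrm{nat}(f)\le2\,\mathsf{OPT}_{\mathcal U}+\varepsilon$. If $f(x)=y$ and $h^*$ is robustly correct on $(x,y)$, then $x$ is regular. Hence $\rho\le3\,\mathsf{OPT}_{\mathcal U}+2\varepsilon$.

For each $\theta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\theta\le1/2$, run Algorithm 1 independently $\lceil\log_2(3/\delta)\rceil$ times. Let $\theta_0=\max\{\varepsilon,40000\rho\}$. If $\theta_0\le1/4$, some scale lies in $[\theta_0,2\theta_0]$. By Lemma 3.5, with probability $1-\delta/3$ some output then has $p(g)+r(g)\le4\theta_0$. If $\theta_0>1/4$, every output trivially has $p(g)+r(g)\le8\theta_0$.

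Estimate $p$ and $r$ for each output using $\tilde O(1/\varepsilon)$ fresh trials and examples. By multiplicative Chernoff bounds, with probability $1-\delta/3$, every estimate of a quantity $a$ lies in $[a/2-\varepsilon,\,2a+\varepsilon]$. Return the output $\hat g$ with the smallest estimated $p+r$. It satisfies $p(\hat g)+r(\hat g)=O(\theta_0)$.

A trial coincides with an attack on $(x,y)\sim\mathcal D$ unless $f(x)\ne y$. Therefore
$$\mathrm{err}_{\mathbb A}(\hat g)\le p(\hat g)+\mathrm{nat}(f),\qquad\mathrm{nat}(\hat g)\le r(\hat g)+\mathrm{nat}(f).$$
Dividing $\varepsilon$ by a constant gives the guarantee.

One run uses $TQ\lceil2/\theta\rceil=\tilde O(d^2/\varepsilon)$ trials and $2TQJN=\tilde O(d^3d^*/\varepsilon)$ probe points. Evaluating a candidate takes $2J$ ERM calls. The resource bounds follow. ∎

## 4 Replacing Abstention with an Attack at Test Time

**Theorem 4.1.** *Let $\mathcal W$ be a perturbation set with $\mathcal U^{-1}(\mathcal U)(x)\subseteq\mathcal W(x)$ for all $x$. Given a perfect attack oracle for $\mathcal W$ and the resources of Theorem 3.1, we can learn $\hat h:\mathcal X\to\mathcal Y$ such that, with probability at least $1-\delta$,*
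$$\mathrm R_{\mathcal U}(\hat h)\le C\cdot\mathsf{OPT}_{\mathcal W}+\varepsilon .$$
*Evaluating $\hat h$ takes one call to a perfect attack oracle for $\mathcal U^{-1}$.*

For metric balls, this means running the attack at radius $2\gamma$ in training and at radius $\gamma$ at test time. The learner never needs to know the metric.

*Proof.* Apply Theorem 3.1 to $\mathcal W$ and its oracle to obtain $\hat g$. As in Tramèr (2022), classify $z$ by searching for a nearby point on which $\hat g$ answers. Specifically, set $\hat h(z)=+1$ if some $x'\in\mathcal U^{-1}(z)$ has $\hat g(x')=+1$, and set $\hat h(z)=-1$ otherwise. One oracle call decides this.

Suppose $\hat h(z)\ne y$ for some $z\in\mathcal U(x)$. If $y=+1$, then $\hat g(x)\ne y$, since $x\in\mathcal U^{-1}(z)$. If $y=-1$, then some $x'\in\mathcal W(x)$ has $\hat g(x')=-y$. Hence $\mathrm R_{\mathcal U}(\hat h)\le\mathrm{nat}(\hat g)+\mathrm R_{\mathcal W}(\hat g)$. ∎

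Neither relaxation can be dropped. In the next theorem, a learner with *budget $n$* may use $n$ examples and $n$ calls to perfect attack oracles for $\mathcal U$, $\mathcal U^{-1}$ and $\mathcal U^{-1}(\mathcal U)$. As in Theorem 4.1, the predictors handed to an oracle do not themselves call an attack oracle.

**Theorem 4.2.** *In each of the following cases, for every $n$ and every learner with budget $n$, there are a symmetric $\mathcal U$, oracles, and a distribution for which $\mathbb E\,\mathrm R_{\mathcal U}(\hat h)\ge0.49$.*

*(a) $\mathrm{lit}(\mathcal H)=\infty$, the predictor makes no calls at test time, and $\mathsf{OPT}_{\mathcal U^{-1}(\mathcal U)}=0$.*

*(b) $\mathcal H$ is the class of halfplanes in $\mathbb R^2$, the predictor may make $n$ further calls per prediction, and $\mathsf{OPT}_{\mathcal U}=0$.*

Part (a) is a small adaptation of Theorem 7.10 of Montasser (2023).

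*Proof of (a).* For every $L$ there are points $x_1,\dots,x_L$ and hypotheses $h_i$ with $h_i(x_j)=+1$ if and only if $j\le i$ (see Alon, Livni, Malliaris, and Moran, 2019). Draw $i$ uniformly from $[L-1]$. Let $\mathcal U$ be the equivalence relation with classes $\{x_j:j\le i\}$, $\{x_j:j>i\}$, and singletons elsewhere. Then $\mathcal U^{-1}(\mathcal U)=\mathcal U$. Let $\mathcal D$ be uniform on $(x_1,+1)$ and $(x_L,-1)$.

The oracle returns the misclassified point farthest from the cut. Its answer is determined by two binary comparisons with $i$. So for a fixed sample and fixed coins there are at most $4^n$ possible outputs. Each has robust risk below $1/2$ for at most one $i$. Taking $L$ large proves the claim. ∎

*Proof of (b).* Let $A$ and $L$ be large, and let $M=4LA+1$. Draw $u\in[L]$, $v\in[LA]$ and signs $y_1,\dots,y_A$ independently and uniformly. For each column $a\in[A]$, put
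$$p_a=2(ua+v)+y_a,\qquad x_a^{+}=(a,M+1),\qquad x_a^{-}=(a,0).$$
Form a graph by joining $x_a^+$ to the *upper segment* $\{(a,s):p_a\le s\le M\}$ and $x_a^-$ to the *lower segment* $\{(a,s):1\le s\le p_a\}$, where $s$ ranges over integers. Let $\mathcal U(x)$ consist of $x$ and its neighbors. Let $\mathcal D$ be uniform on the examples $(x_a^{y_a},y_a)$. The halfplane $\mathrm{sign}(s-2(ua+v))$ has zero robust risk.

Consider a call centered in column $a$. After one three-way comparison of the center's height with $p_a$, the set to be searched is a known set, possibly together with the upper or the lower segment. The oracle returns a misclassified point of the known set if there is one. Otherwise it returns the misclassified point of the segment farthest from $p_a$, if any. One more comparison determines this answer. So every call can be simulated by two comparisons of some $p_a$ with integers.

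Fix the coins, the columns of the training examples, a test column $b$ not among them, and the signs $y_a$ for $a\ne b$. The test example can be perturbed to $z=(b,p_b)$. For each value of $p_b$, the label $\hat h(z)$ is computed by a ternary tree of depth $4n$, which has at most $81^n$ comparison nodes.

For $v<LA$, pair the instance $(u,v,y_b=+1)$ with $(u,v+1,y_b=-1)$. The two have the same $z$ and opposite labels, and every other $p_a$ is larger by $2$ in the second. The predictions agree unless some node compares a $p_a$, $a\ne b$, with an integer in $[p_a,p_a+2]$, where $p_a$ is the value in the first instance.

Since $p_a=p_b-1+2u(a-b)+y_a$, for fixed $p_b$ each node does so for at most two values of $u$. There are at most $2LA$ values of $p_b$. So at most $4LA\cdot81^n$ of the $L^2A$ choices of $(u,v)$ are affected. In every other pair, one of the two predictions is wrong. The average robust risk is therefore at least
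$$\frac12\Big(1-\frac nA\Big)\Big(1-\frac{4\cdot81^n}{L}-\frac1{LA}\Big),$$
which exceeds $0.49$ for large $A$ and $L$. ∎

In part (b), $\mathcal U(x)$ is the ball in graph distance of every radius in $[1,2)$. So the factor two in Theorem 4.1 cannot be replaced by any smaller constant.

## 5 Ensembles and Mistake Bounds are Not Enough

### 5.1 Ensembles Fail at VC Dimension One

Our predictor calls ERM on its test input. It is natural to ask whether a fixed combination of hypotheses would do. An *$n$-ensemble* is a selective classifier of the form $z\mapsto\varphi(h_1(z),\dots,h_n(z))$ with $h_i\in\mathcal H$. Majority votes and the outputs of Rejectron have this form.

**Proposition 5.1.** *There is a class of VC dimension one with the following property. Suppose a learner makes $n$ calls, and all its queries and its output $\hat g$ are $n$-ensembles. Then there are $\mathcal U$ and $\mathcal D$ with $\mathsf{OPT}_{\mathcal U}=0$, and a perfect attack oracle, for which $\mathrm{nat}(\hat g)+\mathrm R_{\mathcal U}(\hat g)\ge1/2$ with probability at least $0.9$.*

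*Proof.* Let $\mathcal X$ consist of all finite sequences of integers and one further point $x^-$. Let $x^+$ be the empty sequence. Each hypothesis is positive exactly on the prefixes of one sequence. Let $\mathcal D$ be uniform on $(x^+,+1)$ and $(x^-,-1)$. Draw $v$ uniformly from $[L]^{n+1}$. Let $\mathcal U(x^+)$ be the set of prefixes of $v$, and let $\mathcal U(x)=\{x\}$ otherwise. The oracle returns the shortest misclassified prefix.

Fix the sample and the coins. Suppose inductively that the $t$-th ensemble is determined by $v_1,\dots,v_{t-1}$. Except with probability $n/L$, none of its hypotheses is positive on $(v_1,\dots,v_t)$. It then takes a single value on $x^-$ and on all prefixes of length at least $t$. So the oracle's answer is determined by $v_1,\dots,v_t$, which continues the induction.

At $t=n+1$ we obtain $\hat g(v)=\hat g(x^-)$. Thus either $\hat g(x^-)\ne-1$ or $\hat g(v)=-1$. Take $L=10n(n+1)$ and fix $v$ by averaging. ∎

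### 5.2 Memory Defeats Every Learner at VC Dimension Three

An attacker with memory could simply hold back until training ends. The meaningful question is whether its total number of successes can be bounded, as it can for Littlestone classes (Montasser, 2023, Section 7.4). Such a bound, with few abstentions throughout, would give a result like Theorem 3.1 by the usual online-to-batch conversion. We show that no such bound exists, even for an attacker that sees only the calls made to it.

**Theorem 5.2.** *There is a class $\mathcal H$ of VC dimension at most $3$ on a countable domain with the following property. For every $n$ and every learner using $n$ labeled examples and $n$ calls, there are $\mathcal U$ and $\mathcal D$ with $\mathsf{OPT}_{\mathcal U}=0$, an example $(x^\circ,+1)$ of probability $1/2$, and a deterministic attacker with memory such that, with probability at least $0.9$, every call $(g,x^\circ,+1)$ with $\mathrm{nat}(g)\le1/4$ ends in a successful attack.*

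We build a class in which the next attack looks like a fresh natural example, given everything the learner has seen. We specify this as a family of partial symmetries, and then extend them to full symmetries while keeping control of the VC dimension. The following lemma provides the extension.

**Lemma 5.3.** *Let $M$ be a set of partial bijections of a finite set $A$ that contains the identity and is closed under composition and inversion. There is a finite group $G$ acting on a finite set $X\supseteq A$ such that:*

1. *every $m\in M$ extends to an element of $G$;*
2. *for every $\gamma\in G$, the restriction of $\gamma$ to $A\cap\gamma^{-1}A$ belongs to $M$.*

*Proof.* We use the finite $F$-inverse cover theorem of Auinger, Bitterlich, and Otto (2022, Theorems 2.1 and 2.7), in the following form. There are a finite group $G$ and a map $\psi:G\to M$ such that $\psi(1)=\mathrm{id}$, $\psi(\gamma^{-1})=\psi(\gamma)^{-1}$, the map $\psi(\gamma\gamma')$ extends $\psi(\gamma)\circ\psi(\gamma')$, and every $m\in M$ is extended by some $\psi(\gamma)$.

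Declare $(\gamma,a)\sim(\gamma',a')$ when $\psi(\gamma'^{-1}\gamma)(a)=a'$. The first three properties make this an equivalence relation on $G\times A$. Let $X$ be the quotient, with $G$ acting by left multiplication. Identify $a\in A$ with the class of $(1,a)$. For $a,a'\in A$ we then have $\gamma a=a'$ exactly when $\psi(\gamma)(a)=a'$. This gives both claims. ∎

**Construction.** Fix $n$, and let $N\ll K$ be large integers depending on $n$. Let $S$ be a set of $K$ points.

Build a rooted tree of depth $n$ whose nodes $y$ carry sets $\sigma(y)\subseteq S$. The root carries $\emptyset$. A node $y$ of depth less than $n$ has a child $(y,\sigma,i)$, carrying $\sigma$, for every $\sigma\supseteq\sigma(y)$ and every $i\in[K]$. Let $Z$ be the set of non-root nodes, and let $A=S\sqcup Z$. Let $P(y)$ be the set of non-root ancestors of $y$, where a node counts as its own ancestor. For $y$ of depth less than $n$ and $\sigma\supseteq\sigma(y)$, define
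$$\mathrm{Fix}(y,\sigma)=P(y)\cup\sigma,\qquad \mathrm{Pool}(y,\sigma)=(S\setminus\sigma)\cup\{(y,\sigma,i):i\in[K]\}.$$

A *move* at $(y,\sigma)$ is a partial bijection that fixes $\mathrm{Fix}(y,\sigma)$ pointwise, sends two distinct pool points to two distinct pool points, and is undefined elsewhere. Let $M$ consist of the identity and all compositions of moves. Lemma 5.3 gives a set $X_n$ and a group $G$.

The domain is the disjoint union of $\{x^\circ\}$ and all the sets $X_n$. For each $n$ and each $\gamma$ in the corresponding group, $\mathcal H$ contains the hypothesis that is positive exactly on $\{x^\circ\}\cup\gamma Z$.

**Lemma 5.4.** *The VC dimension of $\mathcal H$ is at most $3$.*

*Proof.* Say that $a\in A$ *follows* a node $v$ if $a\in S\setminus\sigma(v)$ or $a$ is a proper descendant of $v$. A point that follows $v$ follows all its ancestors. Every point of $\mathrm{Pool}(y,\sigma)$ follows $y$. Call a set *simple* if it equals $P(v)\cup E$, where $E$ consists of at most two points that follow $v$.

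Consider a move at $(y,\sigma)$ that is defined on the pool points $a,b$. The image of $Z$ is $P(y)$ together with at most two pool points, so it is simple. The image of a simple set $P(v)\cup E$ is also simple, by two cases.

- Suppose $P(v)$ contains neither $a$ nor $b$. Let $v'$ be the deepest common ancestor of $v$ and $y$. The image is $P(v')$ together with at most two points, each in $E$ or in the pool. These points follow $v'$.
- Suppose $P(v)$ contains $a$ or $b$. Then $P(v)\supseteq P(y)$ and $\sigma(v)\supseteq\sigma$, so $E$ misses $\mathrm{Fix}(y,\sigma)$. The image is $P(y)$ together with at most two pool points.

By Lemma 5.3(2), each set $\gamma Z\cap A$ is therefore either $Z$ or simple.

Suppose four points are shattered. They exclude $x^\circ$ and lie in a common set $\gamma Z$. After applying $\gamma^{-1}$, they lie in $Z$. Each triple among them is then cut out by a simple set $P(v)\cup E$. Since $|E|\le2$, the triple meets $P(v)$, so one of its points is an ancestor of the other two.

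It follows that a point $a$ of least depth among the four is an ancestor of the other three. The simple set cutting out those three has one of them in $P(v)$. Hence it contains $a$ as well, a contradiction. ∎

*Proof of Theorem 5.2.* **The instance.** In block $n$, draw the following independently and uniformly: $\pi\in G$, points $c_1,\dots,c_N\in S$, and indices $i_{s,j}\in[K]$ for $s\le n$ and $j\le N$. With probability $1/2$, $\mathcal D$ outputs $(x^\circ,+1)$. Otherwise it outputs $(\pi c_l,-1)$ for a uniform $l\in[N]$. Let $\mathcal U(x^\circ)=\{x^\circ\}\cup\pi Z$, and let $\mathcal U(x)=\{x\}$ elsewhere. Then $\mathsf{OPT}_{\mathcal U}=0$.

The attacker remembers a node $y$, initially the root. Suppose it is called on $g$ and $x^\circ$ while $y$ has depth $s-1$. It searches for a set $I\subseteq[N]$ with $|I|\le n$ and an index $j\in[N]$ such that the child
$$y'=\big(y,\ \sigma(y)\cup\{c_l:l\in I\},\ i_{s,j}\big)$$
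satisfies $g(\pi y')=-1$. If it finds one, it moves to the first such $y'$ and returns $\pi y'$. In all other cases it *passes*, returning its input point.

**Scripts.** The attacker's choices may leak information about the instance, so we take a union bound over them. Fix the learner's coins. A *script* specifies:

- a time $t\le n$;
- for each training example, either $x^\circ$ or an index $l\in[N]$;
- for each of the first $t-1$ calls, either a pass or a pair $(I,j)$.

There are at most $n(N+1)^{n^2+2n}$ scripts. Run the learner with examples and answers as the script dictates. Let $g$ be its $t$-th query, and let $y$, of depth $s-1$, be the node reached. Let $\sigma$ be the union of $\sigma(y)$ and the points $c_l$ used as training examples. Put $B=\{a\in A:g(\pi a)=-1\}$.

Call the script *bad* if $c_l\in B$ for at least $N/2$ indices $l$, and yet $(y,\sigma,i_{s,j})\notin B$ for all $j$. Every actual run follows a script, and $\mathrm{nat}(g)\le1/4$ implies the first condition. So it suffices to show that with probability $0.9$ no script is bad.

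**One script.** A script mentions at most $n^2$ indices $l$. Condition on those $c_l$ and on all $i_{s',j}$ with $s'<s$. This fixes $y$ and $\sigma$, and $g$ now depends on $\pi$ only through its restriction to $\mathrm{Fix}(y,\sigma)$.

Any move at $(y,\sigma)$ extends to some $\gamma\in G$. Replacing $\pi$ by $\pi\gamma$ preserves its distribution and leaves $g$ unchanged. Hence $\Pr[a\in B]=\alpha$ and $\Pr[a,b\in B]=\alpha'$ take the same values for all distinct pool points $a,b$.

Let $\beta_S$ be the density of $B$ in $S\setminus\sigma$, and let $\beta_Z$ be its density among the $K$ children $(y,\sigma,i)$. Assume $K\ge N\ge20n^2$. Expanding the square gives
$$\mathbb E(\beta_S-\beta_Z)^2=(\alpha-\alpha')\Big(\frac1{|S\setminus\sigma|}+\frac1K\Big)\le\frac3K .$$
So, except with probability $300/K$, either $\beta_Z\ge0.2$ or $\beta_S\le0.3$. Now condition on $\pi$ as well. The remaining $c_l$ and the indices $i_{s,j}$ are still independent and uniform.

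- If $\beta_Z\ge0.2$, then all $N$ children $(y,\sigma,i_{s,j})$ miss $B$ with probability at most $0.8^N$.
- If $\beta_S\le0.3$, each remaining $c_l$ lies in $B$ with probability at most $0.35$. A bad script needs $0.45N$ of them to do so. By Hoeffding's inequality this has probability at most $e^{-N/50}$.

Thus a script is bad with probability at most $300/K+e^{-N/50}$. Choose $N$ and then $K$ so that the union bound over scripts is at most $0.1$. Averaging over the instance completes the proof. ∎

## 6 Discussion and Open Directions

The need for online learnability comes from asking a predictor with no test-time oracle to label every perturbation of an example. Once it may abstain, or may attack its own input with a factor two of slack, ordinary PAC learnability is enough. Stationarity, which was a convenient assumption in earlier work, now changes which classes can be learned.

Several questions remain.

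- **Unlabeled data.** Our bounds on labels and attacker calls are polynomial in $d$. The amount of unlabeled data depends on $d^*$, which can be exponential in $d$. Is this necessary?
- **Attacker calls.** Can $\tilde O(d^2/\varepsilon)$ be improved to $\tilde O(d/\varepsilon)$?
- **Agnostic guarantees.** The constant $C$ in our proof is large. What is the best constant achievable with polynomially many calls?
- **Exact radius.** Which classes can be learned against the benchmark $\mathsf{OPT}_{\mathcal U}$, without abstention, when oracle calls are allowed at test time?

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

K. Auinger, J. Bitterlich, and M. Otto. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273, 2022.

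M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

E. Edelman and S. Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

T. Lechner, V. Pathak, and R. Urner. Adversarially robust learning with uncertain perturbation sets. *NeurIPS*, 2023.

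T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

O. Montasser. *Theoretical Foundations of Adversarially Robust Learning*. PhD thesis, TTIC. arXiv:2306.07723, 2023.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026a.

O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026b.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

O. Montasser, S. Hanneke, and N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

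V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 1971.

V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

J. Yu and M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
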